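# Strongly monotone variational inclusions in Banach spaces: the worst-case cost is exponential in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of evaluations of $A$ needed to solve $0\in A(u)+M(u)$ to relative accuracy $\varepsilon$ in a Banach space $B$. Here $A:B\to B^*$ is monotone and $\kappa$-Lipschitz continuous, and $M:B\to 2^{B^*}$ is surjective and $1$-strongly monotone. We construct one separable reflexive space and one such operator $M$ for which, when $\kappa$ is large and $\varepsilon\le 1/100$, every deterministic or randomized method needs at least $2^{c\kappa}\ln(1/\varepsilon)$ evaluations in the worst case, where $c>0$ is an absolute constant. The method knows $M$ completely, so all proximal mappings of $M$, with all kernels $H$, are free. An explicit proximal algorithm shows that $2^{5\kappa+1}\ln(1/\varepsilon)$ evaluations suffice in every Banach space. The lower bound is therefore sharp up to the constant in the exponent.

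*Keywords:* General $H$-monotone operator; Proximal mapping; Condition number; Oracle complexity; James norm

## 1. Introduction

Many variational inequalities and saddle point problems can be written as $0\in A(u)+M(u)$, where $A$ is evaluated directly and $M$ is handled through a resolvent. If $A$ is $\alpha$-Lipschitz continuous and $M$ is $\beta$-strongly monotone, one expects geometric convergence at a speed governed by the condition number $\kappa=\alpha/\beta$.

For monotone $A$ and $\kappa\ge1$, this is well understood in two situations. In Hilbert spaces, the methods of Tseng [1] and of Malitsky and Tam [2] converge with a ratio of the form $1-c/\kappa$. In other norms, the mirror-prox method of Nemirovski [3] and its relatives give a ratio of the same form when $M$ is the gradient of a strongly convex function, because that function supplies a Bregman distance; see [4,5]. A general monotone operator supplies no such distance.

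Following the Hilbert space work of Fang and Huang [6], Xia and Huang [7] introduced general $H$-monotone operators and their proximal mappings $(H+\lambda M)^{-1}$, in order to carry resolvent methods over to Banach spaces. Their convergence theorem [7, Theorem 3.4] is a contraction argument. It does not need $A$ to be monotone, but its hypotheses force $\kappa<1$. Later splitting methods allow general kernels [8] or exploit $2$-uniform convexity [9]. One is led to ask what happens for large $\kappa$, and whether a kernel well adapted to $M$ can restore the Hilbert space rate.

In this paper we show that in general it cannot, and we find the true order of growth. Let $M$ be surjective and $1$-strongly monotone. Let $\mathcal N_M(\kappa,\varepsilon)$ be the number of evaluations of a monotone $\kappa$-Lipschitz mapping $A$ needed in the worst case for relative accuracy $\varepsilon$, when randomization and unlimited use of $M$ are allowed. We construct one separable reflexive space and one $M$ such that
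$$2^{c\kappa}\ln(1/\varepsilon)\le \mathcal N_M(\kappa,\varepsilon)\le 2^{5\kappa+1}\ln(1/\varepsilon)$$
for all large $\kappa$ and all $\varepsilon\le1/100$ (Theorem 3.4). The upper bound holds for every such $M$ in every Banach space. It is a form of nested parameter extension, an idea found in Gaponenko [10]. The main result is the lower bound, which concerns a specially constructed space.

As in other lower bounds [11,12], the solution is spread along a chain of which each evaluation reveals one link. We hide the chain by randomness and a cutoff, in the spirit of [13]. Our norm is modelled on the James tree space [14] and on the duality between the spaces $U^2$ and $V^2$ [15], and we use a variant of the heavy path decomposition [16]. The new ingredient is a nonlinear monotone operator on a tree. Its strong monotonicity constant is of order $1/r$, yet a skew perturbation of bounded size spreads the solution over about $2^r$ vertices of any chosen branch.

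## 2. Preliminaries

All spaces are real. Let $B$ be a Banach space with dual $B^*$, and let $A:B\to B^*$ and $M:B\to2^{B^*}$. We consider the problem of finding $u\in B$ with
$$0\in A(u)+M(u).\tag{2.1}$$
This is the problem $0\in A(u)+M(g(u))$ of [7] with $g=I$.

**Definition 2.1.** The operator $M$ is called

(i) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle f-f',u-u'\rangle\ge\beta\|u-u'\|^2$ whenever $f\in M(u)$ and $f'\in M(u')$, and *monotone* if this holds with $\beta=0$;

(ii) *general $H$-monotone* [7], for a mapping $H:B\to B^*$, if it is monotone and $(H+\lambda M)(B)=B^*$ for all $\lambda>0$.

In case (ii) we write $R^H_M=(H+\lambda M)^{-1}$. The inverse of a surjective $\beta$-strongly monotone operator is single-valued and $1/\beta$-Lipschitz continuous.

**Definition 2.2.** Let $M$ be surjective and $1$-strongly monotone. A *deterministic method with $N$ evaluations* produces points $z^1,\dots,z^{N+1}\in B$, where $z^j$ is an arbitrary function of $A(z^1),\dots,A(z^{j-1})$. Its output is $z^{N+1}$. A *randomized method* is a random choice of a deterministic method, made independently of $A$, whose output is measurable for each $A$.

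We denote by $\mathcal N_M(\kappa,\varepsilon)$ the least $N$ for which some randomized method satisfies
$$\mathbb P\big(\|z^{N+1}-u^*\|\le\varepsilon\|u^*\|\big)\ge\tfrac12$$
for every monotone $\kappa$-Lipschitz mapping $A$. Here $u^*$ is the solution of (2.1), which exists and is unique by Theorem 3.3 below. The method may depend on $B,M,\kappa,\varepsilon$ in any way.

We recall two known results; see [17, Chapter I] and [18].

**Proposition 2.1.** (i) *Let $\mathcal K$ be a nonempty closed convex subset of a finite-dimensional space, with normal cone operator $N_{\mathcal K}$. If $T$ is continuous and strongly monotone on $\mathcal K$, then $T+N_{\mathcal K}$ is surjective.*

(ii) *Let $B$ be reflexive and let $M$ be maximal monotone and strongly monotone. Then $M$ is general $H$-monotone for every monotone hemicontinuous $H:B\to B^*$.*

For $a=(a_0,\dots,a_n)$, the James norm is
$$\|a\|_J=\max\Big(\sum_i\Big(\sum_{k\in I_i}a_k\Big)^2\Big)^{1/2},$$
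where the maximum is over all families of disjoint intervals $I_i$. Let $\|\cdot\|_U$ be the dual norm. For an interval $W$ put
$$\operatorname{Var}_W h=\sum_{k,k+1\in W}|h_k-h_{k+1}|,\qquad \nu_W(h)=\max_W|h|+\operatorname{Var}_Wh .$$

**Proposition 2.2.** *Let $h,g\in\mathbb R^{n+1}$.*

(i) *$|h_k|\le\|h\|_U$ for every $k$.*

(ii) *For every partition of $\{0,\dots,n\}$ into intervals $W$, we have $\|h\|_U^2\le\sum_W\nu_W(h)^2$.*

(iii) *If $1\ge\eta_0\ge\dots\ge\eta_{n-1}\ge0$, then*
$$\Big|\sum_{k<n}\eta_k(h_{k+1}g_k-h_kg_{k+1})\Big|\le4\|h\|_U\|g\|_U .$$

**Proof.** Part (i) holds because $\|e_k\|_J=1$. For $W=[s,t]$, summation by parts gives
$$\Big|\sum_{k\in W}a_kh_k\Big|\le\nu_W(h)\max_{k\in W}|a_s+\dots+a_k|.$$
The squares of these maxima sum to at most $\|a\|_J^2$, so (ii) follows from the Cauchy–Schwarz inequality.

For (iii), put $\Delta h=(h_1-h_0,\dots,h_n-h_{n-1},0)$. Take disjoint intervals $I_i=[s_i,t_i]\subset[0,n-1]$ and numbers $c_i$ with $\sum c_i^2=1$. Then
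$$\sum_ic_i\sum_{k\in I_i}(\Delta h)_k=\langle a,h\rangle,\qquad a=\sum_ic_i(e_{t_i+1}-e_{s_i}).$$
The sum of $a$ over an interval consists, after cancellation, of at most two terms $\pm c_i$. Each $i$ contributes to at most two members of a disjoint family of intervals. Hence $\|a\|_J\le2$, and so $\|\Delta h\|_J\le2\|h\|_U$.

Truncation to an initial interval is a contraction for $\|\cdot\|_J$, and hence for $\|\cdot\|_U$. With $\eta_n=0$, the coordinatewise product $\eta g$ is a convex combination of $0$ and truncations of $g$. Thus $\|\eta g\|_U\le\|g\|_U$. The sum in (iii) equals $\langle\Delta h,\eta g\rangle-\langle\Delta g,\eta h\rangle$, which proves the claim. □

For $q>1$, $a>0$ and $b\ge0$, define
$$Z_q(a,b)=(a^q+b^q)^{1/q},\qquad \Gamma_q(a,b)=\frac{Z_q(a,b)^2-b^2}{a}.$$
These functions are $C^1$ up to $b=0$. We also set $Z_q(0,0)=\Gamma_q(0,0)=0$. Part (i) of the next proposition is a one-step inequality of Hardy type.

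**Proposition 2.3.** *Let $r\ge4$, $p=r/(r-1)$ and $q\in\{p,r\}$. Write $Z=Z_q(a,b)$ and $\Gamma=\Gamma_q(a,b)$, where $a>0$ and $b\ge0$. Let a dot denote the derivative in a direction $(\dot a,\dot b)$. Then:*

(i) $\displaystyle \dot\Gamma\dot a\ge\Big(1-\frac2r\Big)(\dot Z^2-\dot b^2)+\frac1{r-1}\,\frac\Gamma a\,\dot a^2$;

(ii) *$0\le\Gamma\le2Z$, and $|\dot\Gamma|\le16(|\dot a|+|\dot b|)$ if $Z\le4a$;*

(iii) *$\Gamma/a\ge\frac2r(a/Z)^{r-2}$ if $q=r$, and $\Gamma/a\ge(Z/a)^{2-p}$ if $q=p$.*

**Proof.** By continuity we may assume $b>0$. For $0\le t\le1$ put
$$Z(t)=(ta^q+b^q)^{1/q},\qquad \omega=\partial_t\big(Z(t)^2\big)=\tfrac2qa^qZ(t)^{2-q},$$
and let $\xi=\dot a/a$ and $\zeta=\dot Z(t)/Z(t)$. Then $a\Gamma=\int_0^1\omega\,dt$. Differentiation gives
$$\dot\Gamma\dot a=\int_0^1\omega\big[(q-1)\xi^2+(2-q)\xi\zeta\big]dt,\qquad \partial_t\big(\dot Z(t)^2\big)=\omega\big[q\xi\zeta-(q-1)\zeta^2\big].$$
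With $c=1-2/r$ we obtain
$$\dot\Gamma\dot a-c(\dot Z^2-\dot b^2)=\int_0^1\omega\big[(q-1)\xi^2+(2-q-cq)\xi\zeta+c(q-1)\zeta^2\big]dt .$$
If $q=p$, the mixed term vanishes and $q-1=1/(r-1)$. If $q=r$, the minimum of the bracket over $\zeta$ is
$$\Big(r-1-\frac{r(r-2)}{r-1}\Big)\xi^2=\frac{\xi^2}{r-1}.$$
This proves (i).

The first claim of (ii) follows from $0\le Z-b\le a$. The second follows from $|\dot Z|\le|\dot a|+|\dot b|$ and $a\dot\Gamma=2Z\dot Z-2b\dot b-\Gamma\dot a$.

For $q=r$, part (iii) follows from $a\Gamma=\int_0^1\omega\,dt$ and $Z(t)\le Z$. For $q=p$, it follows from $Z^2-b^2\ge Z^{2-p}(Z^p-b^p)$. □

## 3. Main results

We begin with the finite-dimensional spaces and operators from which the example is assembled. Fix integers $r\ge4$, $n\ge1$ and $d\ge2$, and put
$$p=\frac r{r-1},\qquad\rho=1-2^{-r},\qquad L=10^6 .$$
Let $V$ be the rooted $d$-ary tree of depth $n$. Its root is $o$, and $w^-$ denotes the parent of $w\ne o$. A *branch* is a path $\gamma=(\gamma_0,\dots,\gamma_n)$ from the root to a leaf. We identify $\mathbb R^V$ with its dual by the usual pairing and write $|\cdot|$ for the Euclidean norm.

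**Definition 3.1.** The space $B_{r,n,d}$ is $\mathbb R^V$ with the norm
$$\|h\|=\max\Big\{2^{-r}|h|,\ \max_\gamma\|(h_{\gamma_0},\dots,h_{\gamma_n})\|_U\Big\}.$$
We denote by $\mathcal K$ the cone of all $x\ge0$ such that $\sum_{w^-=v}x_w\le\rho x_v$ for every $v$.

The cone $\mathcal K$ is closed and convex and has nonempty interior. The norm and its dual satisfy
$$|h_v|\le\|h\|,\qquad|h|\le2^r\|h\|,\qquad\|f\|_*\le2^r|f|.\tag{3.1}$$

Let $\chi(t)$ equal $0$ for $t\le\frac12$, $\sin^2(2\pi t)$ for $\frac12\le t\le\frac34$, and $1$ for $t\ge\frac34$. Then $\chi$ is $C^1$ and $|\chi'|\le4\pi\sqrt{1-\chi}$.

**Definition 3.2.** For $x\in\mathcal K$ put $\chi_w=\chi(x_w/x_{w^-})$, with $0/0=0$. Define a matrix $S=S(x)$ and a vector $y$ by
$$(Sf)_v=\sum_{w^-=v}\chi_wf_w,\qquad y=x-Sx .$$
Starting from the leaves, define
$$X_v=Z_r\big(x_v,(SX)_v\big),\qquad F_v=\Gamma_r\big(x_v,(SX)_v\big),$$
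$$Y_v=Z_p\big(y_v,(SY)_v\big),\qquad G_v=\Gamma_p\big(y_v,(SY)_v\big).$$
Let $\psi_w=\max\{4x_w-3x_{w^-},0\}$ for $w\ne o$, and $\psi_o=0$. With $S^*$ the transpose of $S$, put
$$T_0(x)=F+(I-S^*)G+(S^*-S)x,\qquad T_1(x)_v=x_v+3\psi_v-4\sum_{w^-=v}\psi_w .$$
Finally, let $T=T_0+LT_1$ and $M_{r,n,d}=512\,r\,T+N_{\mathcal K}$, with domain $\mathcal K$.

**Remark 3.1.** In the estimate below, $F$ controls the size of a perturbation on each path along which $x$ falls by a fixed factor, and $(I-S^*)G$ controls its variation there. The term $T_1$ absorbs the errors caused by the dependence of $S$ on $x$.

**Theorem 3.1.** *The operator $M_{r,n,d}$ is surjective and $1$-strongly monotone on $B_{r,n,d}$, and $0\in M_{r,n,d}(0)$.*

**Proof.** (1) *Size estimates.* Each vertex has at most one child $w$ with $\chi_w\ne0$, and $Sx\le\rho x$. We claim that, coordinatewise,
$$2^{-r}x\le y\le x,\quad x\le X\le2x,\quad \tfrac14x\le Y\le x,\quad 0\le F\le4x,\quad0\le G\le2x.\tag{3.2}$$
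The bounds on $y$ and the inequality $X\ge x$ are clear. Induction from the leaves gives
$$X_v^r\le(1+2^r\rho^r)x_v^r\le2^rx_v^r,\qquad Y_v\le y_v+(Sx)_v=x_v.$$
The same induction and Hölder's inequality give $x_v^2\le2X_vY_v$, since
$$x_v^2\le(Sx)_v^2+2x_vy_v\le2(SX)_v(SY)_v+2x_vy_v\le2X_vY_v .$$
Hence $Y\ge x/4$. The bounds on $F$ and $G$ follow from Proposition 2.3(ii).

Thus $y_v,X_v,Y_v,F_v,G_v$ tend to zero with $x_v$. By induction from the leaves, they are continuous on $\mathcal K$. So are their products with $\chi_w$ for the children $w$ of $v$. Hence $T$ is continuous on $\mathcal K$, and $T(0)=0$. Moreover $T_0$ is $C^1$ in the interior of $\mathcal K$.

Fix an interior point $x$ with $4x_w\ne3x_{w^-}$ for all $w\neq o$, and a direction $h$. Dots denote derivatives in this direction. We shall prove
$$512\,r\,\langle\dot T,h\rangle\ge\|h\|^2.\tag{3.3}$$

Call an edge $(v,w)$, where $v=w^-$, *heavy* if $x_w>\frac34x_v$, and *transitional* if $\frac12x_v<x_w<\frac34x_v$. The heavy edges partition $V$ into maximal descending paths, possibly single vertices, which we call *heavy paths*. Put
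$$E=\sum_{\text{heavy paths}}\big(h_{\rm first}^2+h_{\rm last}^2\big),\qquad Q=\sum_v\Big(\frac{F_v}{x_v}h_v^2+\frac{G_v}{y_v}\dot y_v^2\Big).$$

(2) *We show that $r\langle\dot T,h\rangle\ge Q+E$.* First,
$$\begin{aligned}\langle\dot T_1,h\rangle&=|h|^2+\sum_{(v,w)\text{ heavy}}(4h_w-3h_v)(3h_w-4h_v)\\&=|h|^2+\frac12\sum_{(v,w)\text{ heavy}}\big[25(h_v-h_w)^2-h_v^2-h_w^2\big]\ge\frac E2.\end{aligned}\tag{3.4}$$
Next, since $\dot y=h-Sh-\dot Sx$ and $S^*-S$ is skew,
$$\langle\dot T_0,h\rangle=\langle\dot F,h\rangle+\langle\dot G,\dot y\rangle+\langle\dot G-h,\dot Sx\rangle+\langle x-G,\dot Sh\rangle.\tag{3.5}$$
By Proposition 2.3(i),
$$\langle\dot F,h\rangle+\langle\dot G,\dot y\rangle\ge\frac Qr+\Big(1-\frac2r\Big)\Big(|\dot X|^2-|S\dot X+\dot SX|^2+|\dot Y|^2-|S\dot Y+\dot SY|^2\Big).\tag{3.6}$$

We have $\dot\chi_w=0$ unless $(v,w)$ is transitional. For a transitional edge put $\mu_w=|h_v|+|h_w|$ and $\delta_w=x_v|\dot\chi_w|$. Then
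$$\delta_w\le4\pi\sqrt{1-\chi_w}\;\mu_w.\tag{3.7}$$
The $v$-th coordinate of $S\dot X+\dot SX$ is $\dot X_w$ if a heavy edge $(v,w)$ leaves $v$. It is $\chi_w\dot X_w+\dot\chi_wX_w$ if a transitional edge $(v,w)$ leaves $v$, and it is zero otherwise. By (3.2),
$$|\dot X|^2-|S\dot X+\dot SX|^2\ge\sum_{(v,w)\text{ transitional}}\big[(1-\chi_w)\dot X_w^2-4\delta_w|\dot X_w|-4\delta_w^2\big].$$
The same inequality holds for $Y$.

On a transitional edge $y_v\ge x_v/4\ge Y_v/4$, so Proposition 2.3(ii) gives
$$|\dot G_v|\le16(\mu_w+|\dot Y_w|+2\delta_w).$$
This edge contributes at most $\delta_w(|\dot G_v|+\mu_w)$ in absolute value to the last two terms of (3.5). Since $\frac12\le1-\frac2r\le1$, it follows from (3.5) and (3.6) that $\langle\dot T_0,h\rangle-Q/r$ is at least the sum, over transitional edges, of
$$\tfrac12(1-\chi_w)(\dot X_w^2+\dot Y_w^2)-20\delta_w(|\dot X_w|+|\dot Y_w|)-17\delta_w\mu_w-40\delta_w^2 .$$
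By (3.7) and Young's inequality, this expression is at least
$$-(7040\pi^2+68\pi)\mu_w^2\ge-10^5\mu_w^2.$$

For a transitional edge, $v$ is the last vertex of a heavy path and $w$ is the first vertex of another. No vertex occurs twice in the same role. Hence $\sum\mu_w^2\le2E$. Together with (3.4) and $L=10^6$, this gives $\langle\dot T,h\rangle\ge Q/r+E$, which suffices.

(3) *We show that $\|h\|^2\le512(Q+E)$.* Divide each heavy path into consecutive *windows*, starting at its first vertex. A window starting at $v$ consists of $v$ and all later vertices $u$ of the path with $x_u>x_v/4$. If $(u,u')$ is heavy, then
$$(SX)_u=X_{u'},\qquad y_u=x_u-x_{u'},\qquad\dot y_u=h_u-h_{u'} .$$

Let $W$ be a window starting at $v$. If $W$ contains the last vertex of its path, then $\min_Wh^2\le h^2_{\rm last}$. Otherwise let $v'$ be the first vertex of the next window. By telescoping and (3.2),
$$\sum_{u\in W}\frac{F_u}{x_u}\ge\frac{X_v^2-X_{v'}^2}{x_v^2}\ge\frac34,\qquad\text{so}\qquad\min_Wh^2\le\frac43\sum_{u\in W}\frac{F_u}{x_u}h_u^2 .$$
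For $u\in W$, Proposition 2.3(iii), (3.2) and the relation $r(p-1)=p\le2$ give
$$\frac{G_u}{y_u}\ge\frac{Y_u}{y_u}\Big(\frac{y_u}{Y_u}\Big)^{p-1}\ge\frac{x_u}{16y_u}\ge\frac{x_v}{64y_u}.$$
The sum of $y_u$ over all vertices of $W$ but the last is at most $x_v$. By the Cauchy–Schwarz inequality,
$$(\operatorname{Var}_Wh)^2\le64\sum_{u\in W}\frac{G_u}{y_u}\dot y_u^2 .$$
Since $\nu_W(h)^2\le2\min_Wh^2+8(\operatorname{Var}_Wh)^2$, we obtain $\sum_W\nu_W(h)^2\le512(Q+E)$.

The windows partition any branch into intervals, and $\nu_W$ does not increase when $W$ is replaced by a subinterval. By Proposition 2.2(ii), the squared $U$-norm of $h$ on every branch is at most $512(Q+E)$. Finally, Proposition 2.3(iii) gives $F_v/x_v\ge\frac2r2^{2-r}\ge4^{-r}$, so $4^{-r}|h|^2\le Q$. This proves (3.3).

(4) Take two interior points of $\mathcal K$ lying on none of the hyperplanes $4x_w=3x_{w^-}$. The segment between them meets these hyperplanes finitely often, so we may integrate (3.3) along it. Such points are dense in $\mathcal K$, and $T$ is continuous. Therefore $512rT$ is $1$-strongly monotone on $\mathcal K$, and so is $M_{r,n,d}$. Surjectivity follows from Proposition 2.1(i). □

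We next hide a branch in the mapping $A$. Put $C_0=12288L$.

**Theorem 3.2.** *For all integers $r\ge4$ and $N\ge0$ there are $n$, $d$ and monotone $C_0r$-Lipschitz mappings $A_\gamma:B_{r,n,d}\to B_{r,n,d}^*$, indexed by the branches, with the following property. The inclusion $0\in A_\gamma(u)+M_{r,n,d}(u)$ has a unique solution $u^\gamma\ne0$, and every deterministic method with $N$ evaluations satisfies*
$$\|z^{N+1}-u^\gamma\|\ge\tfrac1{10}(1-2^{-r})^N\|u^\gamma\|\tag{3.8}$$
*for at least nine tenths of the branches $\gamma$.*

**Proof.** (1) *An approximate solution.* Let $x^\gamma\in\mathcal K$ equal $\rho^k$ at $\gamma_k$ and vanish off $\gamma$. We have $|x^\gamma|\le2^{r/2}$. Proposition 2.2(i) and (ii), the latter with a single interval, give $1\le\|x^\gamma\|\le2$. Define skew linear mappings
$$\Omega_k(u)=u_{\gamma_{k+1}}e_{\gamma_k}-u_{\gamma_k}e_{\gamma_{k+1}},\qquad0\le k<n .$$

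At $x=x^\gamma$ we have $\chi_w=1$ on the edges of $\gamma$ and $\chi_w=0$ on all other edges. Hence $T(x^\gamma)$ vanishes off $\gamma$, and its value at $\gamma_k$ depends only on $r,n,k$.

Fix $r$ and $k$ and let $n\to\infty$. The numbers $X_{\gamma_k}$ and $Y_{\gamma_k}$ are the $\ell_r$ and $\ell_p$ norms of the tails of $x^\gamma$ and $y$ along $\gamma$. Consequently
$$F_{\gamma_k}\to c_1(1-\rho^2)\rho^k,\qquad G_{\gamma_k}\to c_2\rho^k,$$
where $c_1\in[1,4]$ and $c_2\in[0,2]$ depend only on $r$, the ranges coming from (3.2). For $1\le k<n$ we also have
$$T_1(x^\gamma)_{\gamma_k}=(1-\rho)(16\rho-9)\rho^{k-1}.$$
Therefore, for $k\ge1$,
$$T(x^\gamma)_{\gamma_k}\to\sigma(\rho^{k-1}-\rho^{k+1}),\qquad\sigma=1+c_1\rho+\frac{L(16\rho-9)-c_2}{1+\rho}\in(0,4L].$$

For $1\le k<n$, the coordinate of $\sum_j\Omega_j(x^\gamma)$ at $\gamma_k$ is $\rho^{k+1}-\rho^{k-1}$. Put
$$\phi=\sigma\rho+\lim_nT(x^\gamma)_o,\qquad \epsilon_n=\Big|T(x^\gamma)+\sigma\sum_{k<n}\Omega_k(x^\gamma)-\phi e_o\Big| .$$
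Each coordinate of the last vector tends to zero. By (3.2), its coordinate at $\gamma_k$ is bounded by an absolute constant times $\rho^k$. Dominated convergence gives $\epsilon_n\to0$. The number $\epsilon_n$ depends on neither $\gamma$ nor $d$.

Choose $n>N$ and $0<\theta\le4^{-r}$ such that
$$512\,r\,2^r(\epsilon_n+\sigma\theta2^{r})\le\rho^{N+1}/4.\tag{3.9}$$

(2) *The mappings $A_\gamma$.* Since $\int_0^1dt/t=\infty$, there are $\delta>0$ and a nondecreasing $C^1$ function $\eta:[0,\infty)\to[0,1]$ with
$$\eta=0\text{ on }[0,\delta],\qquad\eta=1\text{ on }[2^{-r}\rho^n,\infty),\qquad t\eta'(t)\le\frac\theta{3n}.$$
Now choose $d$ so large that $(Nn\delta^{-2}+1)/d\le1/10$. Put
$$t_k(u)=\frac{\max_{i\ge k}|u_{\gamma_i}|}{1+|u|},\qquad\Phi(u)=\theta u+\sum_{k<n}\eta(t_k(u))\Omega_k(u),$$
$$A_\gamma(u)=512\,r\,\big(\sigma\Phi(u)-\phi e_o\big).$$

The mapping $\Phi$ is locally Lipschitz. Along a line with direction $h$, we have $|\dot t_k|\le2|h|/(1+|u|)$ almost everywhere. Also $|\Omega_k(u)|\le\sqrt2\,t_k(u)(1+|u|)$. Thus, almost everywhere on the line,
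$$\dot\Phi=\sum_{k<n}\eta(t_k(u))\Omega_k(h)+\theta h+e,\qquad|e|\le\theta|h| .$$
The sum is skew in $h$, so $\langle\dot\Phi,h\rangle\ge0$. Its coefficients are nonincreasing in $k$, so Proposition 2.2(iii) and (3.1) give
$$\|\dot\Phi\|_*\le(4+2\theta4^r)\|h\|\le6\|h\|.$$
Hence $A_\gamma$ is monotone and $C_0r$-Lipschitz continuous.

The solution $u^\gamma$ exists by Proposition 2.1(i), and it is unique by strong monotonicity. Since $\eta(t_k(x^\gamma))=1$ for all $k$, strong monotonicity, (3.1) and (3.9) yield
$$\|u^\gamma-x^\gamma\|\le\|A_\gamma(x^\gamma)+512rT(x^\gamma)\|_*\le\rho^{N+1}/4.\tag{3.10}$$
In particular $0<\|u^\gamma\|\le9/4$.

(3) *What a method can learn.* For $1\le j\le N$, define $A^j_\gamma$ in the same way as $A_\gamma$, but take the maximum in $t_k$ only over $k\le i<j$. An empty maximum is zero. Then $A_\gamma^j$ depends only on $\gamma_0,\dots,\gamma_j$. It agrees with $A_\gamma$ at every $u$ satisfying
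$$|u_{\gamma_i}|<\delta(1+|u|)\quad\text{for all }i\ge j.\tag{3.11}$$

Choose $\gamma$ uniformly at random. Consider the modified run of the method in which the $j$-th evaluation is answered by $A^j_\gamma$. In this run $z^j$ depends only on $\gamma_0,\dots,\gamma_{j-1}$. Given these vertices, each $\gamma_i$ with $i\ge j$ is uniformly distributed over at least $d$ vertices. At most $\delta^{-2}$ vertices $v$ satisfy $|z^j_v|\ge\delta(1+|z^j|)$. So, outside an event of probability at most $Nn\delta^{-2}/d$, condition (3.11) holds at $u=z^j$ for every $j\le N$. In that case the modified run coincides with the true run.

The output of the modified run depends only on $\gamma_0,\dots,\gamma_N$. By (3.1), branches with different vertices $\gamma_{N+1}$ give vectors $x^\gamma$ at distance at least $\rho^{N+1}$ from each other. Hence the event $\|z^{N+1}-x^\gamma\|<\rho^{N+1}/2$ has probability at most $1/d$ in the modified run.

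By (3.10), with probability at least $9/10$ the true output satisfies
$$\|z^{N+1}-u^\gamma\|\ge\frac{\rho^{N+1}}4\ge\frac{\rho^{N+1}}9\|u^\gamma\|\ge\frac{\rho^N}{10}\|u^\gamma\|,$$
where we used $\rho\ge15/16$. □

For the matching upper bound we use the following algorithm.

**Algorithm 3.1.** Given $u_0\in B$, $\lambda>0$ and an integer $m\ge1$, put $k(j)=2^j\lfloor k/2^j\rfloor$ and
$$u_{k+1}=R^H_M\Big[\frac1m\sum_{j=0}^{m-1}\big(H(u_{k(j)})-\lambda A(u_{k(j)})\big)\Big],\qquad k=0,1,2,\dots .$$

Each step needs one new evaluation of $A$. For $m=1$ this is the algorithm of [7] with $g=I$.

**Theorem 3.3.** *Let $B$ be any Banach space. Let $H:B\to B^*$ be monotone and $s$-Lipschitz continuous, possibly zero. Let $M$ be general $H$-monotone and $\beta$-strongly monotone, and let $A$ be monotone and $\alpha$-Lipschitz continuous. Then (2.1) has a unique solution $u^*$. If $m\ge5(s+\lambda\alpha)/(\lambda\beta)$, the sequence of Algorithm 3.1 satisfies*
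$$\|u_{t2^m}-u^*\|\le9^{-t}\|u_0-u^*\|,\qquad t=0,1,2,\dots .$$

**Proof.** Fix such $\lambda$ and $m$. The mapping $D=(H-\lambda A)/m$ is $\lambda\beta/5$-Lipschitz continuous. For $0\le j\le m$, the operator
$$M_j=H+\lambda M-jD=\Big(1-\frac jm\Big)H+\frac jm\lambda A+\lambda M$$
is $\lambda\beta$-strongly monotone, and $M_0$ is surjective. If $j<m$ and $M_j$ is surjective, then
$$f\in M_{j+1}(u)\iff u=M_j^{-1}(f+D(u)).\tag{3.12}$$
The right side is a fixed point equation for a contraction with constant $1/5$. Hence every $M_j$ is surjective. Since $M_m=\lambda(A+M)$, the solution $u^*$ exists and is unique.

For $0\le j\le m$ and $k$ divisible by $2^j$, put
$$v_{j,k}=M_j^{-1}\Big(\sum_{i=j}^{m-1}D(u_{k(i)})\Big).$$
We claim that
$$\|u_{k+2^j}-v_{j,k}\|\le\tfrac19\|u_k-v_{j,k}\|.\tag{3.13}$$
For $j=0$ the left side is zero. Suppose that (3.13) holds for some $j<m$. Let $2^{j+1}$ divide $k$, and let $l\in\{k,k+2^j\}$. Then $l(j)=l$, and $l(i)=k(i)$ for $i>j$. With $v=v_{j+1,k}$, relation (3.12) gives $\|v_{j,l}-v\|\le\frac15\|u_l-v\|$. Therefore
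$$\|u_{l+2^j}-v\|\le\tfrac19\|u_l-v_{j,l}\|+\|v_{j,l}-v\|\le\big(\tfrac19\cdot\tfrac65+\tfrac15\big)\|u_l-v\|=\tfrac13\|u_l-v\| .$$
Applying this to both values of $l$ proves (3.13) for $j+1$. Since $v_{m,k}=u^*$, the theorem follows. □

We can now prove the main theorem.

**Theorem 3.4.** (i) *For every Banach space $B$, every surjective $1$-strongly monotone $M:B\to2^{B^*}$, every $\kappa>0$ and every $0<\varepsilon\le1/100$,*
$$\mathcal N_M(\kappa,\varepsilon)\le2^{5\kappa+1}\ln(1/\varepsilon).$$
*A deterministic method achieves this bound.*

(ii) *There are absolute constants $c,\kappa_0>0$, a separable reflexive Banach space $B$ and a surjective $1$-strongly monotone operator $M:B\to2^{B^*}$ such that*
$$\mathcal N_M(\kappa,\varepsilon)\ge2^{c\kappa}\ln(1/\varepsilon)\qquad\text{for all }\kappa\ge\kappa_0\text{ and }0<\varepsilon\le1/100 .$$
*This $M$ is maximal monotone, and it is general $H$-monotone for every monotone hemicontinuous $H:B\to B^*$.*

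**Proof.** (i) Apply Theorem 3.3 with $H=0$, $\lambda=1$, $u_0=0$ and $m=\lceil5\kappa\rceil$. It suffices to make
$$2^m\lceil\log_9(1/\varepsilon)\rceil\le2^{5\kappa+1}\ln(1/\varepsilon)$$
evaluations.

(ii) For each pair $i=(r,N)$, let $B_i$ and $M_i$ be the space and the operator given by Theorem 3.2. Let $B$ be the $\ell_2$-sum of these finite-dimensional spaces. It is separable and reflexive. Define
$$M(u)=\{f\in B^*:f_i\in M_i(u_i)\text{ for all }i\}.$$
By Theorem 3.1, $M$ is $1$-strongly monotone. It is surjective because $\|M_i^{-1}f_i\|\le\|f_i\|_*$. Its inverse is monotone, continuous and defined on all of $B^*$, so $M$ is maximal monotone. Proposition 2.1(ii) gives the assertion about $H$.

Let $\kappa\ge\kappa_0=6C_0$, $r=\lfloor\kappa/C_0\rfloor$ and $N=\mathcal N_M(\kappa,\varepsilon)$, and put $i=(r,N)$. Extend the mappings $A_\gamma$ of the block $B_i$ to $B$ by $u\mapsto A_\gamma(u_i)\in B_i^*\subset B^*$. The extensions are monotone and $\kappa$-Lipschitz continuous, and the solutions of (2.1) are the vectors $u^\gamma\in B_i$.

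Take a randomized method that attains $\mathcal N_M(\kappa,\varepsilon)$. Projecting its points onto $B_i$ gives a method on $B_i$ with no larger error. Apply Theorem 3.2 to each realization and average. We find a branch $\gamma$ for which (3.8) has probability at least $9/10$. For this branch the method also succeeds with probability at least $1/2$. Hence
$$\varepsilon\ge\tfrac1{10}(1-2^{-r})^N.$$
Since $-\ln(1-2^{-r})\le2^{1-r}$ and $\varepsilon\le1/100$, we conclude that
$$N\ge2^{r-1}\ln\frac1{10\varepsilon}\ge2^{r-2}\ln\frac1\varepsilon\ge2^{\kappa/(2C_0)}\ln\frac1\varepsilon .$$
This proves (ii) with $c=1/(2C_0)$. □

**Remark 3.2.** (1) The operator $M$ in Theorem 3.4(ii) is fixed before the method is chosen. The lower bound therefore covers all adaptive choices of kernels, step sizes, equivalent norms and inner iterations.

(2) Condition (3.11) is open. The same proof thus applies if each evaluation returns the germ of $A$ at the chosen point, and with it any derivatives that exist there.

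(3) The best constant in the exponent is not determined here. No lower bound is claimed for $L_p$ or for the uniformly smooth spaces considered in [7].
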